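# A CUBE ROOT LAW FOR THE CONVERGENCE EXPONENT OF THE HIGHER ORDER POWER METHOD AT ISOLATED SINGULAR VECTOR TUPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Li proved that the higher order power method (HOPM) converges linearly for almost all real tensors, and at a rate $O(k^{-1/q})$ for every tensor, with $q$ exponential in the sum of the dimensions. We study how far $q$ can be reduced if a semialgebraic set of tensors of codimension greater than $c\ge1$ is discarded. We first show that $q=2\cdot9^{c-1}-1$ suffices for all orders, dimensions and initial points. Next, we fix the order $d\ge3$ and consider sequences whose limit is an isolated, possibly degenerate, singular vector tuple. For these, $q=\exp(O(c^{1/3}\log^2c))$ suffices in all dimensions. Finally, we construct examples that require $q\ge2^{c^{1/3}-O(1)}$ as $c\to\infty$. Thus the best dimension-free exponent for isolated limits is $\exp(c^{1/3+o(1)})$. These examples converge to saddle points. For convergence to a unique best rank one approximation of a third order tensor, we obtain the weaker lower bound $2^{\lfloor c^{1/4}\rfloor}-2$.

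*Key words and phrases.* Tensor, best rank one approximation, Łojasiewicz's inequality, sublinear convergence, codimension, isolated singular vector tuple.

## 1. Introduction

A best rank one approximation of a tensor in $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ is found by maximizing a multilinear form over a product of spheres. The higher order power method (HOPM) of De Lathauwer, De Moor and Vandewalle [7] maximizes over one sphere at a time. Wang and Chu [23] proved that its iterates converge for generic tensors, and Uschmajew [22] proved this for all tensors. Espig and Khachatryan [9] showed by an example that the convergence can be sublinear.

Hu and Li [14] established two general rates. For every tensor, the iterates satisfy

$$\|\mathbf x^{(k)}-\mathbf x^*\|=O(k^{-1/q})\tag{1}$$

with $q=d(3d-3)^{n_1+\dots+n_d}-2$. For almost all tensors, every singular vector tuple is nondegenerate and the convergence is R-linear. Hu [13] later showed that the exceptional tensors lie in a proper algebraic subset.

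These results are the two ends of a scale. One discards no tensor and gives an enormous exponent. The other discards a set of positive codimension and gives a linear rate. What holds if we may discard only a set of codimension greater than $c$? Such a rate is valid for *every* member of a generic family with $c$ parameters. Can it be independent of the dimensions? If so, how does it depend on $c$? We are not aware of an earlier answer for any $c\ge1$.

Let $\Gamma_d(c)$ be the infimum of all $q>0$ with the following property. For all $n_1,\dots,n_d$, outside some semialgebraic set of tensors of codimension greater than $c$, every HOPM sequence whose limit is an isolated singular vector tuple satisfies (1). Our contributions are as follows.

1. For every $c\ge1$, outside a semialgebraic set of codimension greater than $c$, *all* HOPM sequences satisfy (1) with $q=2\cdot9^{c-1}-1$ (Theorem 3.2). This exponent depends on neither the order nor the dimensions.

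2. For isolated limits and $c\ge2$, we have $\Gamma_d(c)\le\exp(C_d\,c^{1/3}\log^2c)$, where $C_d$ depends only on $d$ (Theorem 5.2). This is the main result.

3. The power $1/3$ cannot be lowered: $\Gamma_d(c)\ge2^{\lfloor c^{1/3}\rfloor-d+3}-2$ (Theorem 6.2 and Corollary 6.3). Hence, for every fixed $d\ge3$,
$$\Gamma_d(c)=\exp\big(c^{1/3+o(1)}\big)\qquad(c\to\infty).$$

Two related questions remain open. If nonisolated limits are admitted, our only upper bound is the one in item 1. If the limit is required to be a unique best rank one approximation, item 2 applies, but our lower bound has $c^{1/4}$ in place of $c^{1/3}$ (Proposition 6.4, for $d=3$).

The cube root arises as follows. Slow convergence produces an arc of approximate singular vector tuples. At a general point of a set of codimension $c$, the corresponding rank one tensors span at most $c+1$ dimensions, up to the order of the approximation. Therefore three factors cannot each enlarge this span by a ratio greater than $(c+1)^{1/3}$. A factor with a smaller ratio turns out to be close to a rational function of $O(c^{1/3}\log c)$ parameters, and elimination theory applies to these few parameters.

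Section 2 collects preliminaries. Section 3 proves the bound for arbitrary limits. Section 4 develops the reduction to few parameters, and Section 5 applies it to isolated limits. Section 6 contains the lower bounds.

## 2. Preliminaries

### 2.1. Notation

Let $d\ge3$, $V=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ and $\mathbb S=\mathbb S^{n_1-1}\times\cdots\times\mathbb S^{n_d-1}$. All norms are Euclidean unless stated otherwise. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_d)$ put $\tau(\mathbf x)=\mathbf x_1\otimes\cdots\otimes\mathbf x_d$. For $\mathcal A\in V$, the vector $\mathcal A\tau_i(\mathbf x)$ is the contraction of $\mathcal A$ with all $\mathbf x_j$, $j\ne i$. The matrix $\mathcal A\tau_{1,2}(\mathbf x)$ is its contraction with $\mathbf x_3,\dots,\mathbf x_d$. The objective function on $\mathbb S$ and its manifold gradient are

$$G(\mathbf x)=\langle\mathcal A,\tau(\mathbf x)\rangle,\qquad \operatorname{grad}G(\mathbf x)=\big(\mathcal A\tau_i(\mathbf x)-G(\mathbf x)\mathbf x_i\big)_{i=1}^d.$$

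A zero $\mathbf x^*\in\mathbb S$ of the gradient is a *singular vector tuple*, with *singular value* $\sigma=G(\mathbf x^*)$. We call it *positive* if $\sigma>0$, and *isolated* if some neighborhood in $\mathbb S$ contains no other singular vector tuple. Nondegenerate tuples are isolated. So are strict local maximizers, because a tensor has only finitely many singular values by the semialgebraic Sard theorem.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Multiplicative constants in such estimates and in convergence rates may depend on the tensor and on the arc or sequence considered. The empty set has infinite codimension. Standard facts on semialgebraic sets are in [5].

### 2.2. The higher order power method

One sweep $\Psi$ of HOPM replaces $\mathbf x_i$ by $\mathcal A\tau_i(\mathbf x)/\|\mathcal A\tau_i(\mathbf x)\|$ for $i=1,\dots,d$ in turn. If $G(\mathbf x^{(0)})\ne0$, then $\mathbf x^{(k)}=\Psi^k(\mathbf x^{(0)})$ is well defined, $G(\mathbf x^{(k)})$ is nondecreasing, and $\mathbf x^{(k)}$ converges to a positive singular vector tuple [14, 22]. Near any positive tuple,

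$$G(\Psi(\mathbf x))-G(\mathbf x)\gtrsim\|\Psi(\mathbf x)-\mathbf x\|^2,\qquad\|\Psi(\mathbf x)-\mathbf x\|\asymp\|\operatorname{grad}G(\mathbf x)\|.\tag{2}$$

Indeed, let $\mathbf x'=\Psi(\mathbf x)$ and let $\lambda_i\ge G(\mathbf x)$ be the $i$-th normalizing factor. The $i$-th update increases $G$ by $\frac{\lambda_i}2\|\mathbf x_i'-\mathbf x_i\|^2$. Also $\lambda_i\mathbf x_i'=\mathcal A\tau_i(\mathbf x)+O(\sum_{j<i}\|\mathbf x_j'-\mathbf x_j\|)$. Projecting this onto $\mathbf x_i^\perp$ and using induction on $i$ gives the second relation.

### 2.3. Łojasiewicz's inequality

For an integer $p\ge3$, we say that $(\mathrm L_p)$ holds at a tuple $\mathbf x^*$ with singular value $\sigma$ if

$$\|\operatorname{grad}G(\mathbf x)\|\gtrsim|G(\mathbf x)-\sigma|^{1-1/p}\quad\text{for }\mathbf x\in\mathbb S\text{ near }\mathbf x^*.$$

The following consequence is standard [2, 14].

**Lemma 2.1.** *If $(\mathrm L_p)$ holds at the limit $\mathbf x^*$ of an HOPM sequence, then*

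$$\|\mathbf x^{(k)}-\mathbf x^*\|=O(k^{-1/(p-2)}),\qquad\sigma-G(\mathbf x^{(k)})=O(k^{-p/(p-2)}).\tag{3}$$

*Proof.* Put $b_k=\sigma-G(\mathbf x^{(k)})\ge0$. For large $k$, (2) gives $b_k-b_{k+1}\gtrsim b_k^{2-2/p}$, which implies the second estimate. It also gives $b_k-b_{k+1}\gtrsim b_k^{1-1/p}\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|$. By concavity, $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\lesssim b_k^{1/p}-b_{k+1}^{1/p}$. Summation yields the first estimate. □

Every analytic function satisfies a local gradient inequality with some exponent less than one [17]. We use two effective tools.

**Lemma 2.2** (D'Acunto and Kurdyka [6]). *Let $\psi$ be a polynomial of degree $D\ge2$ on $\mathbb R^s$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $\|\nabla\psi\|\gtrsim|\psi|^{1-1/R}$ near $0$, where $R=D(3D-3)^{s-1}$.*

A rational map has *degree at most $D$* if its components are polynomials of degree at most $D$ divided by one common polynomial of degree at most $D$. The next argument is a standard use of quantifier elimination; compare [20].

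**Lemma 2.3.** *Let $\phi,\psi,\chi$ be rational functions of degree at most $D\ge2$ in $s$ variables. Suppose that*
$$m(r)=\inf\{\psi(\omega):\chi(\omega)=0,\ \phi(\omega)=r\}$$
*is finite and positive for all small $r>0$. Then $m(r)\asymp r^\theta$, where $\theta$ is a quotient of integers of absolute value at most $D^{Cs}$, and $C$ is an absolute constant.*

*Proof.* Eliminating $s$ existential quantifiers from a formula with polynomials of degree at most $D+1$ produces polynomials of degree $D^{O(s)}$ [4, Theorem 14.16]. Apply this to the planar set $\{(\phi(\omega),\psi(\omega)):\chi(\omega)=0\}$. The graph of $m$ lies in the boundary of this set. Since $m$ is semialgebraic, one nonzero polynomial $F$ of degree $D^{O(s)}$ satisfies $F(r,m(r))=0$ for all small $r>0$, and $m(r)\sim ar^\theta$ with $a>0$. Two distinct monomials of $F$ must have the same order along the graph. Thus $i+\theta j=i'+\theta j'$ with $j\ne j'$. □

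### 2.4. Arcs and spaces of matrices

An *arc* is a germ of a real analytic vector function $v(t)$ at $t=0$. Estimates along arcs refer to $t\downarrow0$. Let $[v]$ be the real span of the coordinate functions of $v$. For spaces $U,Z$ of analytic germs, $UZ$ is the span of their products, and $\dim_aU$ is the dimension of $U$ modulo $t^a$. Thus $[u\otimes v]=[u][v]$.

Since row rank equals column rank, $\dim_a[v]$ is also the dimension of the span of the Taylor coefficients of $v$ of orders less than $a$. If $u(0)\ne0$, then $\dim_a[v]\le\dim_a[u\otimes v]$.

**Lemma 2.4** (Flanders [10]). *If $M_0$ has maximal rank in a linear space of real matrices, then $M(\ker M_0)\subseteq\operatorname{im}M_0$ for every $M$ in that space.*

Indeed, otherwise $M_0+\epsilon M$ has larger rank for small $\epsilon\ne0$.

## 3. A convergence rate that depends only on the codimension

We first turn a bound on the codimension into a bound on the span of an arc. The underlying principle is familiar from equisingularity theory [21]: a deformation that preserves a singularity is controlled by the gradient.

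**Proposition 3.1.** *Let $\mathcal P$ be a semialgebraic set of pairs $(\mathcal A,\mathbf x^*)$ in which $\mathbf x^*$ is a positive singular vector tuple of $\mathcal A$. Let $W$ be the semialgebraic set of tensors $\mathcal A$ for which $(\mathrm L_p)$ fails at some $\mathbf x^*$ with $(\mathcal A,\mathbf x^*)\in\mathcal P$. Suppose that $\operatorname{codim}W\le c$. Then there are $(\mathcal A,\mathbf x^*)\in\mathcal P$ and an arc $\mathbf x(t)$ in $\mathbb S$ with $\mathbf x(0)=\mathbf x^*$ such that:*

1. *the orders $e$, $g$, $f$ of $\mathbf x(t)-\mathbf x^*$, $\operatorname{grad}G(\mathbf x(t))$ and $G(\mathbf x(t))-\sigma$, respectively, are finite and satisfy*
$$f-g\ge e,\qquad g>(p-1)(f-g);\tag{4}$$
2. *the Taylor coefficients of $\tau(\mathbf x(t))$ of orders $1,\dots,g-1$ span at most $c$ dimensions.*

*Proof.* Suppose that $(\mathrm L_p)$ fails at $\mathbf x^*$. Then $(\mathbf x^*,0)$ lies in the closure of
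$$\{(\mathbf x,\epsilon)\in\mathbb S\times(0,\infty):\|\operatorname{grad}G(\mathbf x)\|^p<\epsilon|G(\mathbf x)-\sigma|^{p-1}\}.$$
The analytic curve selection lemma gives an arc with $f<\infty$ and $pg>(p-1)f$. Differentiating $G(\mathbf x(t))$ shows that $f\ge g+e$. Thus every $\mathcal A\in W$ has an arc satisfying (4).

The three orders do not change if we replace the arc by its Taylor polynomial of degree $f$ and normalize each block. For fixed $(e,g,f)$, the pairs consisting of a tensor and such a polynomial form a semialgebraic set. The projections of these countably many sets cover $W$, so one of them has codimension at most $c$. By semialgebraic choice and generic smoothness, it contains a submanifold $W'$ of codimension at most $c$ on which the arc can be chosen to depend smoothly on $\mathcal A$.

Fix $\mathcal A\in W'$. Differentiate the Taylor coefficients of the identity $\langle\mathcal A,\tau(\mathbf x(t))\rangle=\sigma+O(t^f)$ along a tangent vector $\dot{\mathcal A}$ of $W'$. This gives
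$$\langle\dot{\mathcal A},\tau(\mathbf x(t))\rangle+\langle\operatorname{grad}G(\mathbf x(t)),\dot{\mathbf x}(t)\rangle=\dot\sigma+O(t^f).$$
The second term is $O(t^g)$. Hence the coefficients of $\tau(\mathbf x(t))$ of orders $1,\dots,g-1$ are normal to $W'$. □

**Theorem 3.2 (Dimension-Free Rate for Arbitrary Limits).** *Let $c\ge1$ be an integer and $p=2\cdot9^{c-1}+1$. Outside a semialgebraic subset of $V$ of codimension greater than $c$, every HOPM sequence satisfies (3).*

*Proof.* Let $\mathcal P$ consist of all pairs with $\mathbf x^*$ positive. By Lemma 2.1, it suffices to show that an arc as in Proposition 3.1 cannot exist. Suppose that it does. Then $\tau(\mathbf x(t))$ is within $O(t^g)$ of an affine space $\mathcal L$ through $\tau(\mathbf x^*)$ of dimension at most $c$.

Let $T_{(i)}$ denote the $i$-th flattening of $T\in V$, a matrix with $n_i$ rows. Define the quartic
$$\psi(T)=(\|T\|^2-1)^2+\sum_i\sum(2\times2\text{ minors of }T_{(i)})^2+\sum_i\|\mathcal A_{(i)}T_{(i)}^{\mathsf T}-T_{(i)}\mathcal A_{(i)}^{\mathsf T}\|^2.$$
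The last group of equations defines the critical space studied in [8]. For $\mathbf x\in\mathbb S$ we have $\psi(\tau(\mathbf x))=2\|\operatorname{grad}G(\mathbf x)\|^2$.

For $T$ near $\tau(\mathbf x^*)$, let $\pi(T)\in\mathbb S$ have the blocks $T\tau_i(\mathbf x^*)/\|T\tau_i(\mathbf x^*)\|$. This map is smooth, and $\pi\circ\tau$ is the identity near $\mathbf x^*$. The differentials of the norm equation and of the minors cut out the tangent space of $\tau(\mathbb S)$. Consequently $\|T-\tau(\pi(T))\|\lesssim\psi(T)^{1/2}$, and so
$$\|\operatorname{grad}G(\pi(T))\|\lesssim\psi(T)^{1/2}.\tag{5}$$

For small $t>0$, choose $T_0\in\mathcal L$ within $O(t^g)$ of $\tau(\mathbf x(t))$. Then $\psi(T_0)=O(t^{2g})$ and $G(\pi(T_0))-G(\mathbf x(t))=O(t^{2g})$. Follow the negative gradient flow of $\psi|_{\mathcal L}$ from $T_0$. By Lemma 2.2 with $R=4\cdot9^{c-1}$, the function $\psi^{1/R}$ decreases at least in proportion to arc length. The trajectory therefore has length $O(t^{2g/R})$ and converges to a zero $T_\infty$ of $\psi$.

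By (5), $\pi(T_\infty)$ is a singular vector tuple. Its singular value is close to $\sigma$, and hence equals $\sigma$. Along the image of the trajectory under $\pi$, the gradient of $G$ is $O(t^g)$. Therefore
$$|G(\mathbf x(t))-\sigma|=O(t^{g(1+2/R)}).$$
This means $g\le\frac R2(f-g)=(p-1)(f-g)$, contrary to (4). □

In particular, outside a set of codimension at least two, the iterates converge as $O(k^{-1})$ and the objective values as $O(k^{-3})$.

## 4. Compression of arcs

Throughout this section, $K\ge2$ and $\delta\ge1$ are integers. Later, $K$ will be about $c^{1/3}$.

**Definition 4.1.** An arc $v$ is *$(s,D)$-compressible to order $\gamma$* if
$$v(t)=\rho(\omega(t))+O(t^\gamma),$$
where $\omega$ is an arc in $\mathbb R^s$ and $\rho$ is a rational map of degree at most $D$ that is defined at $\omega(t)$ for small $t>0$.

We omit $(s,D)$ when $s\le CK\log K$ and $D\le K^C$, where $C$ depends only on $d$. The value of $C$ will be enlarged finitely many times, and it never depends on $\delta$ or on the dimensions. Concatenating at most $d$ compressible arcs, or applying a multilinear map to them, gives a compressible arc.

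The first lemma is an approximate version of the formula behind the rational univariate representation [19].

**Lemma 4.2.** *Let $u$, $v$, $\omega$ be arcs in $\mathbb R^h$, $\mathbb R^n$, $\mathbb R^s$, with $u(0)\ne0$. Let $M(\lambda,\omega)$ be an $h\times h$ matrix, linear in $\lambda\in\mathbb R^n$, whose coefficients form a rational map in $\omega$ of degree at most $D$. Suppose that these coefficients are defined and bounded along $\omega(t)$ for small $t>0$, and that*
$$M(\lambda,\omega(t))u(t)=\langle\lambda,v(t)\rangle u(t)+O(t^\gamma)\quad\text{for every }\lambda.$$
*Then $v$ is $(s+1,h(D+1))$-compressible to order $\gamma/h$.*

*Proof.* Put $\chi(\lambda,\theta,\omega)=\det(\theta I-M(\lambda,\omega))$ and expand
$$\chi(\lambda,\theta,\omega(t))=\sum_{j=0}^hb_j(\lambda,t)\big(\theta-\langle\lambda,v(t)\rangle\big)^j.$$
Each $b_j$ is a polynomial in $\lambda$ with coefficients analytic in $t$. Let $o_j$ be the least order of these coefficients. Then $o_h=0$. Multiplying the hypothesis by the adjugate matrix shows that $o_0\ge\gamma$.

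Let $j\ge1$ be the least index with $o_j\le\gamma(1-j/h)$. Then $o_{j-1}\ge o_j+\gamma/h$. Choose $\lambda_0$ such that $b_j(\lambda_0,t)$ has order $o_j$. At $\lambda=\lambda_0$, $\theta=\langle\lambda_0,v(t)\rangle$ and $\omega=\omega(t)$,
$$\partial_\theta^j\chi=j!\,b_j,\qquad\nabla_\lambda\partial_\theta^{j-1}\chi=(j-1)!\,\nabla_\lambda b_{j-1}-j!\,b_jv.$$
Hence
$$v=-\frac{\nabla_\lambda\partial_\theta^{j-1}\chi}{\partial_\theta^j\chi}+O(t^{\gamma/h}).$$
With $\lambda_0$ fixed, the quotient is a rational map in $(\theta,\omega)$ of degree at most $h(D+1)$. □

**Definition 4.3.** An arc $v$ is *expanding* if
$$\dim_{a+\delta}(U[v])>K\dim_aU$$
for every integer $a\ge1$ and every space $U$ of analytic germs with $1\le\dim_aU\le K^2$.

Start with $U=\mathbb R$ and $a=1$, and pass successively to subspaces of truncated dimensions $K$ and $K^2$. This shows that
$$v_1,v_2,v_3\text{ expanding}\quad\Longrightarrow\quad\dim_{3\delta+1}[v_1\otimes v_2\otimes v_3]>K^3.\tag{6}$$

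The next proof selects a subspace with the smallest growth ratio, a device borrowed from Petridis' treatment of sumsets [18].

**Lemma 4.4.** *An arc that is not expanding is compressible to order $\delta/K^2$.*

*Proof.* Let $U$ and $a$ witness that $v$ is not expanding, and put $Z=[v]$. Passing to a subspace with the same value of $\dim_a$, we may assume that every nonzero element of $U$ has order less than $a$. We compute modulo $t^{a+\delta}$. Replace $U$ by a nonzero subspace that minimizes $\kappa=\dim UZ/\dim U$. Then $\kappa\le K$, $\dim UZ\le K^3$, and $\dim U'Z\ge\kappa\dim U'$ for all subspaces $U'\subseteq U$.

We choose $\ell_1,\ell_2,\ldots\in Z$ greedily. Let $S$ be the sum of the spaces $U\ell_j$ chosen so far, and let $b=\dim(UZ/S)$. Choose $\ell\in Z$ for which the map $U\to UZ/S$, $u\mapsto u\ell$, has maximal rank $r$. By Lemma 2.4, its kernel $U'$ satisfies $U'Z\subseteq S+U\ell$. Thus
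$$\kappa(\dim U-r)\le\dim U'Z\le\kappa\dim U-b+r,$$
which gives $r\ge b/(K+1)$. Each step therefore multiplies $b$ by at most $1-1/(K+1)$. After $s\le3(K+1)\log K+1$ steps we have $UZ=\sum_{j\le s}U\ell_j$.

Let the entries of $u$ be a basis of $U$. For each coordinate $v_i$ there are constant matrices $M_{ij}$ with
$$v_iu=\sum_{j\le s}\ell_jM_{ij}u+O(t^{a+\delta}).$$
Divide $u$ by the largest possible power of $t$, whose exponent is less than $a$. Then apply Lemma 4.2 with $\omega=(\ell_1,\dots,\ell_s)$, $D=1$, $\gamma=\delta$ and $h\le K^2$. □

We also need an elementary relative of Green's hyperplane restriction theorem [11].

**Lemma 4.5.** *Let $\Lambda$ be a space of real matrices with $\dim\Lambda\le K^2$. There are vectors $\ell_j$ and $\ell_l'$, at most $2K$ in total, such that the map $\mathcal S(T)=\big((T\ell_j)_j,(T^{\mathsf T}\ell_l')_l\big)$ is injective on $\Lambda$.*

*Proof.* As long as some $\ell$ satisfies $\dim\Lambda\ell\ge K$, select it and replace $\Lambda$ by $\{T\in\Lambda:T\ell=0\}$. This happens at most $K$ times. Then select an $\ell$ that maximizes $\dim\Lambda\ell$, which is now less than $K$, and let the $\ell_l'$ be a basis of $\Lambda\ell$. By Lemma 2.4, every $T\in\Lambda$ with $T\ell=0$ has its range in $\Lambda\ell$. If also $T^{\mathsf T}\ell_l'=0$ for all $l$, then $T=0$. □

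**Proposition 4.6 (Compression or Small Span).** *Let $\sigma\ne0$, let $g>3\delta$ be an integer, and let $\mathbf x(t)$ be an arc with all $\mathbf x_i(0)\ne0$. Suppose that*
$$\mathcal A\tau_i(\mathbf x)=\sigma\mathbf x_i+O(t^g)\quad(1\le i\le d),\qquad\dim_g[\tau(\mathbf x)]\le K^3.\tag{7}$$
*Then at least one of the following holds:*

*(a) $\mathbf x$ is compressible to order $\delta/K^5$;*

*(b) $\dim_{g-3\delta}[\mathbf x_i]\le K$ for all but at most two indices $i$.*

*Proof.* The statement involves $\mathbf x$ only modulo $t^g$. We may therefore replace each $\mathbf x_i$ by its Taylor polynomial of degree $g-1$, replace $\mathbb R^{n_i}$ by the span of its coefficients, and restrict $\mathcal A$ accordingly. Thus we assume $n_i\le K^3$.

By (6), at most two blocks are expanding. The others are compressible to order $\gamma:=\delta/K^2$ by Lemma 4.4. By (7), each block is a multilinear function of the others, up to $O(t^g)$. Hence (a) holds if at most one block is expanding.

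Suppose now, after relabeling, that $x=\mathbf x_1$ and $y=\mathbf x_2$ are expanding. Put $z=\mathbf x_3\otimes\cdots\otimes\mathbf x_d=\sum_jz_jt^j$. If $\dim_{g-3\delta}[z]\le K$, then (b) holds. Otherwise there is $\beta<g-3\delta$ with
$$\dim_\beta[z]=K,\qquad\dim_{\beta+1}[z]=K+1.$$
To obtain (a), it suffices to show that $y$ is compressible to order $\delta/K^5$.

*Step 1: compressing $z$ beyond order $\beta$.* Let $P$ be the orthogonal projection onto the $K$-dimensional span of $z_0,\dots,z_{\beta-1}$. Write $z=Pz+t^\beta w$, where $w$ is an arc. Since $t^\beta x\otimes y\otimes w$ is a linear image of $\tau(\mathbf x)$, we have $\dim_{g-\beta}[x\otimes y\otimes w]\le K^3$. As $g-\beta\ge3\delta+1$, (6) shows that $w$ is not expanding.

Let $\tilde w=w+O(t^\gamma)$ be the rational approximation given by Lemma 4.4. Add $t^\beta$ and the $K$ coordinates of $Pz$ to its parameters. Then
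$$\tilde z:=Pz+t^\beta\tilde w=z+O(t^{\beta+\gamma})$$
is a rational function of the parameters.

*Step 2: a linear system for $x\otimes y$.* Let $L$ be the span of the coefficients of $\tau(\mathbf x)$ of orders less than $g$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. For $T\in\mathbb R^{n_1\times n_2}$ define $\mathcal B(t)T=\Pi(T\otimes z(t))$.

The Smith normal form over the ring of analytic germs gives arcs $T_i(t)$ and $F_i(t)$ with $\mathcal B(t)T_i(t)=t^{b_i}F_i(t)$. Here the $T_i(0)$ form a basis, $b_i=\infty$ stands for a zero image, and the $F_i(0)$ with $b_i<\infty$ are independent. Order the indices so that $b_i>\beta$ exactly for $i\le r$.

For $i\le r$ and $j\le\beta$, the coefficient of $t^j$ in $T_i\otimes z$ belongs to $L$. Modulo $\mathbb R^{n_1\times n_2}\otimes\operatorname{span}(z_0,\dots,z_{j-1})$, it equals $T_i(0)\otimes z_j$. There are $K+1$ indices $j\le\beta$ for which $z_j$ is not in the span of its predecessors. These give $r(K+1)$ independent elements of $L$, so $r\le K^2$.

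Apply Lemma 4.5 to the span of $T_1(0),\dots,T_r(0)$. For small $t>0$ and all $T$, the resulting map satisfies
$$\|T\|\lesssim\|\mathcal S(T)\|+t^{-\beta}\|\mathcal B(t)T\|.\tag{8}$$
To see this, expand $T$ in the basis $T_i(t)$. The last term bounds the coordinates with $i>r$. The injectivity of $\mathcal S$ then bounds the remaining coordinates.

*Step 3: an approximate eigenvalue equation.* Define
$$\mathcal CT=\big(\mathcal S(T),\ t^{-\beta}\Pi(T\otimes\tilde z)\big).$$
Its second component differs from $t^{-\beta}\mathcal B(t)$ by $O(t^\gamma)$. By (8), the left inverse $\mathcal C^+=(\mathcal C^{\mathsf T}\mathcal C)^{-1}\mathcal C^{\mathsf T}$ is bounded as $t\downarrow0$. Since $\mathcal C^{\mathsf T}\mathcal C$ has size at most $K^6$, Cramer's rule shows that $\mathcal C^+$ is a rational function of the parameters of degree $K^{O(1)}$.

Add the numbers $a_j=\langle\ell_j,y\rangle$ and $a_l'=\langle\ell_l',x\rangle$ to the parameters. Let $A(z)$ be the $n_1\times n_2$ matrix obtained by contracting $\mathcal A$ with $z$. By (7) and the definition of $\Pi$,
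$$y=\sigma^{-1}A(\tilde z)^{\mathsf T}x+O(t^\gamma),\qquad t^{-\beta}\Pi(x\otimes y\otimes\tilde z)=O(t^\gamma).$$
It follows that
$$xy^{\mathsf T}=\mathcal C^+\Big((a_jx)_j,\ \big(a_l'\sigma^{-1}A(\tilde z)^{\mathsf T}x\big)_l,\ 0\Big)+O(t^\gamma).$$
For fixed parameters, the main term is linear in $x$, with bounded coefficients. Multiplying on the right by $\lambda\in\mathbb R^{n_2}$ gives the hypothesis of Lemma 4.2 with $u=x$, $v=y$ and $h=n_1\le K^3$. Hence $y$ is compressible to order $\gamma/K^3=\delta/K^5$. □

## 5. Convergence to isolated singular vector tuples

Alternative (b) of Proposition 4.6 leads to tensors with only two large dimensions. For these, the exponent is polynomial in the two large dimensions. This is in the spirit of the results of Barvinok [3] and of Grigoriev and Pasechnik [12] on systems of few quadrics. We give a direct proof, in which $n_i=1$ is allowed.

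**Proposition 5.1.** *Let $n=n_1+n_2$ and $\nu=n_3+\dots+n_d$. There is an integer $B'=(nd)^{O(\nu)}$ such that, for every $\mathcal A\in V$ and $\sigma\in\mathbb R$,*
$$|G(\mathbf x)-\sigma|\lesssim\|\operatorname{grad}G(\mathbf x)\|^{1+1/B'}$$
*whenever $\mathbf x\in\mathbb S$ and $|G(\mathbf x)-\sigma|$ is sufficiently small.*

*Proof.* Put $\mathbf z=(\mathbf x_3,\dots,\mathbf x_d)$ and
$$M(\mathbf z)=\begin{bmatrix}0&\mathcal A\tau_{1,2}(\mathbf x)\\\mathcal A\tau_{1,2}(\mathbf x)^{\mathsf T}&0\end{bmatrix},\qquad\widehat G(X,\mathbf z)=\operatorname{tr}(X^{\mathsf T}M(\mathbf z)X).$$
Here $X$ ranges over the unit sphere of $\mathbb R^{n\times n}$, and $\mathbf z$ over its product of spheres. If $X$ has first column $(\mathbf x_1,\mathbf x_2)/\sqrt2$ and all other columns zero, then $\widehat G=G$ and $\|\operatorname{grad}\widehat G\|\le\sqrt2\|\operatorname{grad}G\|$. So it suffices to prove the inequality for $\widehat G$. By continuity, we may assume that $X$ is invertible.

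The gradient in $X$ is $2(M-\widehat GI)X$. Therefore $\widehat G$ and $\|\operatorname{grad}\widehat G\|^2$ depend on $X$ only through the numbers $\operatorname{tr}(Q_jXX^{\mathsf T})$, where $Q_1,\dots,Q_{\nu+3}$ are $I$, $M$, $M^2$ and the $\nu$ partial derivatives of $M$.

Maximize $\operatorname{tr}T^{1/2}$ over the compact set of positive semidefinite $T$ with $\operatorname{tr}(Q_jT)=\operatorname{tr}(Q_jXX^{\mathsf T})$ for all $j$. A maximizer is positive definite. Otherwise, moving a fraction $\epsilon$ of the way towards $XX^{\mathsf T}$ would gain a positive multiple of $\sqrt\epsilon$ and lose only $O(\epsilon)$. The Lagrange condition now gives $T^{-1/2}=\sum_j\lambda_jQ_j$. Thus it suffices to consider points of the form
$$X=\Big(\sum_j\lambda_jQ_j(\mathbf z)\Big)^{-1}.$$

On these points, $\phi=(\widehat G-\sigma)^2$, $\psi=\|\operatorname{grad}\widehat G\|^2$ and the sum $\chi$ of the squared sphere equations are rational functions of degree $(nd)^{O(1)}$ in the $2\nu+3$ variables $(\lambda,\mathbf z)$. If $\phi$ does not take arbitrarily small positive values on $\{\chi=0\}$, there is nothing to prove. Otherwise it takes all small positive values.

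The classical gradient inequality and compactness give $\psi\gtrsim\phi^{\theta_0}$ for small $\phi$, with some $\theta_0<1$. Lemma 2.3 therefore applies, and its exponent satisfies $\theta<1$. The bound on the denominator of $\theta$ gives $\theta\le1-1/B'$ with $B'=(nd)^{O(\nu)}$. The assertion follows. □

**Theorem 5.2 (Cube Root Bound for Isolated Limits).** *For each $d\ge3$ there is a constant $C_d$ with the following property. For every integer $c\ge2$ there is an integer $p$ with*
$$3\le p\le\exp(C_d\,c^{1/3}\log^2c)$$
*such that, for all $n_1,\dots,n_d$, outside a semialgebraic subset of $V$ of codimension greater than $c$, $(\mathrm L_p)$ holds at every isolated positive singular vector tuple. For these tensors, every HOPM sequence with an isolated limit satisfies (3).*

*Proof.* Put $K=\lceil(c+1)^{1/3}\rceil$. Let $(s,D)$ be the bounds in Proposition 4.6(a), which depend only on $K$ and $d$. Let $B$ be an integer bound from Lemma 2.3 for $s$ variables and degree $2dD$. Let $B'$ be an integer that serves in Proposition 5.1 whenever $n\le2K^3$ and $\nu\le dK$. Then
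$$\log B=O_d(K\log^2K),\qquad\log B'=O_d(K\log K).$$
We take $p=7B'K^5(B+1)+1$, which has the required size.

Isolatedness is a semialgebraic condition. If the assertion fails, Proposition 3.1 gives an isolated positive tuple $\mathbf x^*$ and an arc through it satisfying (4) and (7). Put
$$\delta=K^5(B+1)(f-g).$$
By (4), $g>7B'\delta$. In particular $g>3\delta$, and Proposition 4.6 applies.

*Case (a).* We have $\rho(\omega(t))=\mathbf x(t)+O(t^\gamma)$ with $\gamma=(B+1)(f-g)$. Note that $Be<\gamma<g$. The polynomial
$$E(\mathbf x)=\sum_i\|\mathcal A\tau_i(\mathbf x)-\sigma\mathbf x_i\|^2+\sum_i(\|\mathbf x_i\|^2-1)^2$$
has degree at most $2d$ and an isolated real zero at $\mathbf x^*$. Put $\phi=\|\rho-\mathbf x^*\|^2$, $\psi=E\circ\rho$ and $\chi=0$. Along $\omega(t)$,
$$\phi\asymp t^{2e},\qquad\psi=O(t^{2\gamma}).$$
For small $r>0$, the infimum $m(r)$ in Lemma 2.3 is finite because of this arc. It is positive because $E>0$ on the sphere $\|\mathbf x-\mathbf x^*\|^2=r$. Hence $\psi\gtrsim\phi^B$ along the arc. This gives $\gamma\le Be$, a contradiction.

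*Case (b).* Put $g'=g-3\delta$, and let $E_i$ be the span of the coefficients of $\mathbf x_i$ of orders less than $g'$. Two of these spaces have dimension at most $K^3$, and all others have dimension at most $K$. Let $\bar{\mathbf x}_i$ be the normalized projection of $\mathbf x_i$ onto $E_i$. Then $\bar{\mathbf x}-\mathbf x=O(t^{g'})$, and hence
$$\operatorname{grad}G(\bar{\mathbf x})=O(t^{g'}),\qquad G(\bar{\mathbf x})-G(\mathbf x)=O(t^{2g'}).$$
Apply Proposition 5.1 to the restriction of $\mathcal A$ to $E_1\otimes\cdots\otimes E_d$, whose gradient is a projection of $\operatorname{grad}G$. We obtain $f\ge g'(1+1/B')$, that is, $g'\le B'(f-g')$. Therefore
$$g\le3\delta+B'(f-g+3\delta)\le7B'\delta,$$
again a contradiction. The final assertion follows from Lemma 2.1. □

**Corollary 5.3 (Generic Families).** *Let $\theta\mapsto\mathcal A(\theta)$ be a smooth map from an open subset of $\mathbb R^c$ to $V$. For almost every $\mathcal E\in V$, the conclusions of Theorem 3.2, and of Theorem 5.2 if $c\ge2$, hold simultaneously for all tensors $\mathcal A(\theta)+\mathcal E$.*

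*Proof.* Let $W$ be the union of the exceptional sets. It is a finite union of manifolds of codimension greater than $c$. Hence the image of $(\mathcal W,\theta)\mapsto\mathcal W-\mathcal A(\theta)$, $\mathcal W\in W$, has measure zero. □

## 6. Lower bounds

### 6.1. Exact rates at tuples of corank one

We first show that a degeneracy of $G$ is realized by actual HOPM sequences. The proof combines the classical spectral analysis of the Gauss–Seidel iteration (cf. [15]) with a center manifold argument.

**Proposition 6.1.** *Let $\mathbf x^*$ be a positive singular vector tuple. Suppose that, in analytic coordinates $(t,y)$ on $\mathbb S$ centered at $\mathbf x^*$,*
$$G=\sigma-t^p+Q(y),\tag{9}$$
*where $p\ge3$ and $Q$ is a nondegenerate quadratic form. Then some HOPM sequence satisfies*
$$\|\mathbf x^{(k)}-\mathbf x^*\|\asymp k^{-1/(p-2)},\qquad\sigma-G(\mathbf x^{(k)})\asymp k^{-p/(p-2)}.\tag{10}$$
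*If $Q$ is negative definite, this holds for a nonempty open set of initial points.*

*Proof.* On the tangent space at $\mathbf x^*$, write $H=-\sigma^{-1}\operatorname{Hess}G=I-N-N^{\mathsf T}$, with $N$ strictly block lower triangular. Linearizing the updates gives
$$J:=\mathrm D\Psi(\mathbf x^*)=I-(I-N)^{-1}H.$$
Let $Jv=\lambda v$ with $v\ne0$ and $\lambda\ne1$. From $(1-\lambda)(I-N)v=Hv$ and $2\operatorname{Re}v^*(I-N)v=\|v\|^2+v^*Hv$, we get
$$\|v\|^2=\frac{1-|\lambda|^2}{|1-\lambda|^2}\,v^*Hv.$$
Thus $|\lambda|\ne1$, and $|\lambda|<1$ if $Q$ is negative definite.

The eigenspace of the eigenvalue $1$ is $\ker H$, which is the $t$-axis. This eigenvalue is algebraically simple. Indeed, if $Hv=0$ and $(J-I)w=v$, then $0=-v^{\mathsf T}Hw=v^{\mathsf T}(I-N)v=\frac12\|v\|^2$.

After adding a linear function of $y$ to $t$, we therefore have $J=\operatorname{diag}(1,J_1)$, where $J_1$ has no eigenvalue of modulus one. By (2), $\Psi(t,0)-(t,0)=t^{p-1}(-\alpha,b)+O(t^p)$ for some $\alpha$ and $b$. Substitute
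$$y=t^{p-1}\big((I-J_1)^{-1}b+\eta\big).$$
For small $t>0$ and $\|\eta\|\le1$, one sweep becomes
$$t'=t-\alpha t^{p-1}+O(t^p),\qquad\eta'=J_1\eta+r(t,\eta),\tag{11}$$
where $r$ is continuous and $O(t)$. At $\eta=0$, the sweep changes $y$ by $O(t^p)$ and increases $G$ by $p\alpha t^{2p-2}+O(t^{2p-1})$. Since $\|\operatorname{grad}G\|\gtrsim t^{p-1}$ there, (2) gives $\alpha>0$.

Suppose that an orbit starts with small $t_0>0$ and satisfies $\|\eta_k\|\le1$ for all $k$. Then $t_k\downarrow0$ and $t_{k+1}^{2-p}-t_k^{2-p}\to(p-2)\alpha$. Together with $y_k=O(t_k^{p-1})$, this proves (10).

It remains to find such orbits. If $Q$ is negative definite, use a norm for $\eta$ in which $J_1$ is a contraction. For small $\epsilon$, the open set $\{0<t<\epsilon,\ \|\eta\|<1\}$ is then mapped into itself.

In general, let $P_s,P_u$ be the stable and unstable spectral projections of $J_1$, and let $J_s,J_u$ be the corresponding restrictions. Fix a small $t_0>0$. Given any sequence $(\eta_k)$ in the closed unit ball, define $t_k$ by the first recursion in (11), put $r_k=r(t_k,\eta_k)$, and set
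$$\hat\eta_k=\sum_{0\le j<k}J_s^{k-1-j}P_sr_j-\sum_{j\ge k}J_u^{k-1-j}P_ur_j.$$
Then $\hat\eta_{k+1}=J_1\hat\eta_k+r_k$ and $\|\hat\eta_k\|=O(t_0)$. So $(\eta_k)\mapsto(\hat\eta_k)$ maps a product of closed balls into itself, continuously in the product topology. The Schauder–Tychonoff theorem gives a fixed point, which is the required orbit. □

### 6.2. Slow convergence in small codimension

Let $m\ge2$, and index coordinates from $0$. For $\xi\in\mathbb R^m$ put
$$q_j(\xi)=\xi_0\xi_{j+1}-\xi_j^2\quad(1\le j\le m-1),\qquad\text{where }\xi_m:=0.$$
We write $q_j(\cdot,\cdot)$ for the associated symmetric bilinear forms, and $\mathbf q=(q_1,\dots,q_{m-1})$. This is the classical chain of squarings; see [16].

The only zeros of $\mathbf q$ on the unit sphere are $\pm e_0$. Near $e_0$, the functions $t=\xi_1/\xi_0$ and $q_1,\dots,q_{m-2}$ are coordinates on the sphere. Successive substitution gives
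$$\|\mathbf q(\xi)\|^2\asymp t^{2^m}+q_1^2+\dots+q_{m-2}^2.\tag{12}$$
By the splitting lemma [1], an analytic function comparable to $t^{2^m}+\|w\|^2$ equals $t^{2^m}+\|w\|^2$ in suitable analytic coordinates.

**Theorem 6.2.** *Let $m\ge2$, $n_1\ge2m-1$ and $n_2,n_3\ge m$. There is a submanifold of $V$ of codimension*
$$m^2\Big(1+\sum_{i=3}^d(n_i-1)\Big)$$
*on which every tensor has an HOPM sequence that converges to an isolated singular vector tuple and satisfies (10) with $p=2^m$.*

*Proof.* Write $\mathbf x_1=(x,u)$ and $\mathbf x_2=(y,v)$ with $x,y\in\mathbb R^m$ and $u=(u_1,\dots,u_{n_1-m})$. Write $\mathbf x_3=z$. Let $\mathcal A_0$ be the tensor of the multilinear form
$$\Big(z_0\langle x,y\rangle+\sum_{j=1}^{m-1}z_j\big(q_j(x,y)+2u_jy_0\big)\Big)\prod_{i\ge4}(\mathbf x_i)_0.$$
Let $\mathcal F$ be the affine space of tensors whose entries $a_{i_1\dots i_d}$ agree with those of $\mathcal A_0$ in the following positions:

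(i) $i_1,i_2<m$, and at most one of $i_3,\dots,i_d$ is nonzero;

(ii) $i_3=\dots=i_d=0$, and exactly one of $i_1,i_2$ is less than $m$.

Consider the sphere
$$\mathcal M=\{((\xi,0),(\xi,0),e_0,\dots,e_0):\|\xi\|=1\}\subset\mathbb S,$$
and let $\mathbf x^*$ be its point with $\xi=e_0$. For every $\mathcal A\in\mathcal F$, we have $G=1$ on $\mathcal M$. The only nonzero components of the gradient there are $q_j(\xi)$, in the directions $z_j$. In tubular coordinates $(\xi,w)$ around $\mathcal M$, with $z_1,\dots,z_{m-1}$ among the normal coordinates $w$, it follows that
$$G=1+\sum_jz_jq_j(\xi)+\tfrac12w^{\mathsf T}H(\xi)w+O(\|w\|^3).$$

At $\mathbf x^*$, a vector normal to $\mathcal M$ has $\dot x+\dot y=0$, so the terms $z_jq_j(x,y)$ do not contribute to $H(e_0)$. For $\mathcal A=\mathcal A_0$, the matrix $H(e_0)$ is therefore the direct sum of a negative definite matrix and the blocks
$$\begin{bmatrix}-1&2\\2&-1\end{bmatrix}$$
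on the pairs $(u_j,z_j)$, $1\le j\le m-1$. It is invertible, and the block of its inverse indexed by $z_1,\dots,z_{m-1}$ is $\frac13I$.

For $\mathcal A\in\mathcal F$ near $\mathcal A_0$ and $\xi$ near $e_0$, the matrix $H(\xi)$ remains invertible, and this block $C(\xi)$ of its inverse remains positive definite. Eliminate $w$ by the Morse lemma with parameters. The reduced function is
$$1-\tfrac12\mathbf q(\xi)^{\mathsf T}C(\xi)\mathbf q(\xi)+O(\|\mathbf q(\xi)\|^3).$$
By (12), $G$ has the form (9) with $p=2^m$. In particular, $\mathbf x^*$ is isolated, and Proposition 6.1 applies.

Finally, HOPM commutes with orthogonal changes of basis. Act on the first two factors by the rotations
$$\exp\begin{bmatrix}0&-R_i^{\mathsf T}\\R_i&0\end{bmatrix},\qquad R_i\in\mathbb R^{(n_i-m)\times m},\quad i=1,2.$$
The slice of $\mathcal A_0$ with $i_3=\dots=i_d=0$ is $\operatorname{diag}(I_m,0)$. To first order, these rotations change the entries in (ii) by $R_1$ and $R_2^{\mathsf T}$, while those entries are constant on $\mathcal F$. The map sending $(R_1,R_2,\mathcal A)$, with $\mathcal A\in\mathcal F$, to the rotated tensor is thus an immersion at $(0,0,\mathcal A_0)$. The codimension of its local image is the number of entries in (i), as claimed. □

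**Corollary 6.3 (Cube Root Law).** *For all $d\ge3$ and $c\ge2$,*
$$2^{\lfloor c^{1/3}\rfloor-d+3}-2\ \le\ \Gamma_d(c)\ \le\ \exp(C_d\,c^{1/3}\log^2c).$$

*Proof.* The upper bound is Theorem 5.2. Put $m=\lfloor c^{1/3}\rfloor-d+3$. The lower bound is trivial if $m\le1$. Otherwise, apply Theorem 6.2 with $n_3=m$ and $n_i=2$ for $i\ge4$. The resulting manifold has codimension $m^2(m+d-3)\le c$, so no semialgebraic set of codimension greater than $c$ contains it. □

The limits in Theorem 6.2 are saddle points. Growth faster than any polynomial in $c$ is also unavoidable at best approximations.

**Proposition 6.4.** *For every $m\ge2$, there is an $m\times m\times m^2$ tensor with a unique best rank one approximation, to which HOPM converges at the rates (10), with $p=2^m$, from a nonempty open set of initial points.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{m\times m}$ onto the span of the skew-symmetric matrices and the matrices of $q_1,\dots,q_{m-1}$. Put
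$$G(x,y,z)=\langle z,(I-\Pi)(xy^{\mathsf T})\rangle,\qquad z\in\mathbb R^{m\times m}.$$
The maximum over unit $z$ is $(1-\|\Pi(xy^{\mathsf T})\|^2)^{1/2}$. It equals $1$ exactly when $x,y\in\{\pm e_0\}$. Hence the best rank one approximation is unique.

Near $x=y=e_0$, the maximum in $z$ is nondegenerate, and
$$\|\Pi(xy^{\mathsf T})\|^2\asymp\|x-y\|^2+\|\mathbf q(x)\|^2.$$
By (12), $G$ has the form (9) with $p=2^m$ and $Q$ negative definite. Proposition 6.1 applies. □

This tensor space has dimension $m^4$. Thus a dimension-free exponent in (1) must be at least $2^{\lfloor c^{1/4}\rfloor}-2$, even if it is required only for third order tensors and for sequences converging to a unique best approximation.

**Remark 6.5.** Among all smooth functions, the singularity (9) occurs in codimension $p-2$ [1], which would suggest the exponent $q=c$ in (1). Theorem 6.2 shows that multilinear forms do not follow this count. In the format $n\times n\times n$, the exponent $2^m-2$ occurs in codimension $nm^2$ whenever $2\le m\le(n+1)/2$. For large $n$, the exponent therefore exceeds the codimension already at $c=(1+o(1))\,n\log_2^2n$, far below the dimension $n^3$ of the tensor space.
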